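\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}
\title[Random-Turn Games and the Parisi Formula]%
 {Random-Turn Spin Games, Games against Nature and a Non-Monotone
 Parisi Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the limiting value of $N$-round games on the
Sherrington--Kirkpatrick Hamiltonian whose backward induction step is
convex. Examples are the random-turn game and two sequential forms of
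Varga's field game. The value is given by a Parisi formula in which the
order parameter may decrease. For a weakly biased coin or a strong field
it reduces to one fixed point equation. In this regime the random-turn
game has the order parameter $c/\sqrt u$, and the maximizer can play the
two field games almost optimally in quadratic time.
\end{abstract}

\maketitle

{\em (PACS 75.10.Nr, 02.50.Le, 89.70.Eg)}

\section{Introduction}

The ground state energy of a mean field spin glass is the outcome of a
game with a single player, and it is known exactly from the Parisi formula
\cite{Gu,Ta,AC2}. Varga \cite{Va} proposed to treat games with two players
by the negative replica method of Dotsenko, Franz and M\'ezard \cite{DFM}.
He gave a replica symmetric estimate for a two-move game in which one
player sets the magnetic field and the other sets the spins. He also wrote
down a nested replica expression for longer games, including games against
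Nature \cite{Pa}, but did not evaluate it.

In this paper we show that the programme can be carried to an exact answer
for three games with $N$ rounds, one for each spin. In the first, a biased
coin decides which player sets the next spin, as in the random-turn games
of \cite{PSSW}. In the other two, the field is revealed one site at a
time, either by Nature or by an opponent who may choose any value in an
interval. What they share is a convex backward induction step. Our results
need this convexity, and they do not cover Varga's original two-move game.

Nested systems of spins and thermal minimax games have been studied with
replicas in \cite{MC,Ic}. A rigorous formula for a model with finitely
many ordered scales of disorder is given in \cite{CM}. The results closest
to ours are the martingale forms of the one-player Parisi formula
\cite{Mo,CGKLM} and the generalized TAP approach of Subag \cite{Su} and
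Chen, Panchenko and Subag \cite{CPS}. From the latter we take the idea
that an average over many orthogonal directions concentrates uniformly.
Huang and Sellke \cite{HS2} iterated this idea along a tree. Non-monotone
order parameters first appeared in the description of algorithmic
thresholds \cite{AMS,HS1}. Here they describe optimal play by
computationally unbounded players. We know of no earlier determination of
the value of any of the three games.

In Sec.~II we define the games and state the general formula. Its two
inequalities are proved in Secs.~III and IV. In Sec.~V we solve the
variational problem when the players' control over the spins is weak, and
give an efficient strategy. Sec.~VI applies this to the random-turn game.
There we show that monotone order parameters give a wrong value at small
bias, and that the weak control solution fails at large bias.

\section{Spin games with many rounds}

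Let $J=(\xi+\xi^{T})/\sqrt{2N}$, where $\xi$ is an $N\times N$ matrix of
independent standard Gaussians, and put
\[
 H(x)=\tfrac12\,x\cdot Jx,\qquad \E H(x)H(y)=\frac{(x\cdot y)^2}{2N}.
\]
With high probability, that is, with probability tending to one as
$N\to\infty$, we have $\|J\|\le3$. The players know $J$ and all past
moves. The spin $s_i=\pm1$ is fixed in round $i$, in one of the following
ways.

\begin{itemize}
\item[(A)] A coin gives the move to the maximizer with probability
$(1+\theta)/2$ and otherwise to the minimizer, where $0<\theta\le1$. That
player sets $s_i$. The objective function is $H(s)$.
\item[(B)] The minimizer announces $h_i\in[-1,1]$, and then the maximizer
sets $s_i$. The objective function is $H(s)+g\sum_ih_is_i$, where $g\ge0$.
\item[(C)] As in (B), but Nature draws $h_i=\pm1$ with equal
probabilities.
\end{itemize}

Let $V_i(s_1,\dots,s_i)$ be the value after round $i$, without the field
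terms already collected. Then $V_N=H$ and
\begin{equation}\label{rec}
 V_{i-1}=\frac{V_i^++V_i^-}{2}+\phi\Bigl(\frac{V_i^+-V_i^-}{2}\Bigr),
\end{equation}
where the superscript is the sign of $s_i$. In the three games $\phi(x)$
equals $\theta|x|$, $(|x|-g)_+$ and $\max(|x|,g)$, respectively. We call
$\phi$ a \emph{convex rule} if
\[
 \phi(x)=\max_{|a|\le\theta}\,[ax+\psi(a)]
\]
for some $0<\theta\le1$ and some even, concave, continuous $\psi$. In (A)
we have $\psi=0$. In (B) and (C) we have $\theta=1$, and $\psi(a)$ is
$-g|a|$ and $g(1-|a|)$. For a convex rule, \eqref{rec} is the dynamic
programming equation of
\begin{equation}\label{control}
 V_0=\max\,\E\Bigl[H(s)+\sum_i\psi(a_i)\Bigm|J\Bigr].
\end{equation}
Here a controller chooses $a_i\in[-\theta,\theta]$ after seeing
$s_1,\dots,s_{i-1}$, and $s_i$ is then drawn with mean $a_i$. Private
randomization does not increase the maximum.

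Let $B$ be a Brownian motion in a filtration $(\cF_u)$. For a random
variable $a$ we write $a(u)=\E[a|\cF_u]$. For an integrable $\gamma\ge0$
and a Lipschitz function $f$, set
\[
 P^\gamma_{s,t}f(x)=\sup_v\E\Bigl[f\Bigl(x+B_t-B_s+\int_s^t\gamma v\,du
 \Bigr)-\frac12\int_s^t\gamma v^2du\Bigr],
\]
where $v$ runs over bounded progressive processes. This is the control
representation \cite{AC1,AMS} of the solution of Parisi's equation
\[
 \partial_u\Phi+\tfrac12\bigl(\Phi_{xx}+\gamma\Phi_x^2\bigr)=0,\qquad
 \Phi(t,\cdot)=f.
\]
It does not depend on the filtration, composes over adjacent intervals,
and is Lipschitz in $\gamma\in L^1$. It preserves convexity, evenness and
the Lipschitz constant of $f$. If $f(x)=\max_{a\in\cA}[ax+\ell(a)]$ with
$\cA$ compact and $\ell$ continuous, then maximizing over $v$ first gives
\begin{equation}\label{dual}
 P^\gamma_{0,t}f(x)=\sup_a\E\Bigl[a(x+B_t)+\ell(a)
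 +\frac12\int_0^t\gamma(u)a(u)^2du\Bigr],
\end{equation}
where $a$ is $\cF_t$-measurable with values in $\cA$.

For a probability measure $\nu$ on $[0,1]$ define
\begin{gather*}
 F_\gamma(r)=P^\gamma_{0,r}\phi(0),\qquad
 \Gamma(r)=\frac12\int_0^r\gamma(u)\,du,\\
 \cP(\nu,\gamma)=\int(F_\gamma-\Gamma)\,d\nu+\int_0^1\Gamma(u)\,du .
\end{gather*}
Let $\cU(\nu)$ be the set of nonnegative right-continuous step functions
on $[0,1)$ which jump downwards only at atoms of $\nu$.

\begin{theorem}\label{main}
For every convex rule, $V_0/N$ converges in probability to
\[
 w=\sup_\nu\ \inf_{\gamma\in\cU(\nu)}\cP(\nu,\gamma),
\]
where $\nu$ runs over the finitely supported probability measures on
$[0,1]$.
\end{theorem}

One may think of $\nu$ as the distribution of the overlap at which a spin
is fixed. A \emph{plan} consists of an $\cF_0$-measurable time
$\tau\in[0,1]$ and an $\cF_\tau$-measurable $a\in[-\theta,\theta]$. Its
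payoff and its overlap function are
\[
 R=\E[aB_\tau+\psi(a)],\qquad
 Q(u)=\PP(\tau\le u)+\E[a(u)^2;\tau>u].
\]
By \eqref{dual},
\begin{equation}\label{lagr}
 \cP(\nu,\gamma)=\sup_{\text{plans with }\tau\sim\nu}
 \Bigl[R+\frac12\int_0^1\gamma(u)\bigl(Q(u)-u\bigr)du\Bigr].
\end{equation}

The proof rests on two known facts. The first is the Parisi formula for
soft spins. Give each site one of finitely many types $d$, with
frequencies tending to $\lambda_d$. Let $\cA_d\subset[-2,2]$ be finite,
$f_d:\cA_d\to\mathbb R$, and $\beta>0$. Then
\begin{equation}\label{parisi}
\begin{aligned}
 \Lambda(f)&:=\lim_{N\to\infty}\frac1{\beta N}\E\log
 \sum_{y\in\prod_i\cA_{d(i)}}\exp\beta\Bigl[H(y)-\frac{\beta|y|^4}{4N}
 +\sum_if_{d(i)}(y_i)\Bigr]\\
 &=\inf_{T,\gamma}\Bigl\{\sum_d\lambda_dP^\gamma_{0,T}\hat f_d(0)
 +\frac12\int_0^T(\beta-\gamma(u))\,u\,du\Bigr\}.
\end{aligned}
\end{equation}
Here $T\ge0$, the function $\gamma:[0,T]\to[0,\beta]$ is nondecreasing,
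and
\[
 \hat f_d(x)=\beta^{-1}\log\sum_{y\in\cA_d}
 \exp\beta\bigl[xy+f_d(y)-\beta Ty^2/2\bigr].
\]
This is Chen's form of Panchenko's vector spin formula \cite{Pan}; see
\cite[Theorem 1.1]{Ch1} and \cite[(1.3), (1.7)]{Ch2}. One applies it to a
product prior and a covariance proportional to the squared trace of the
overlap matrix, and obtains \eqref{parisi} for rational $\lambda_d$. The
general case follows because changing the types of $\delta N$ sites
changes both sides by $O(\sqrt\delta)$. Extending $\gamma$ by the value
$\beta$ enlarges $T$ without changing the expression in braces.

The second fact is Gaussian concentration. Call a probability measure
$\pi$ on $[-2,2]^N$ \emph{$\kappa$-diffuse} if
$\|\int yy^Td\pi\|_F\le\kappa N$ in the Frobenius norm. Then
$\int H\,d\pi$ has variance at most $\kappa^2N/2$. Let $Z$ be the supremum
of $\int(H+f)\,d\pi$ over a family of such measures, where the family and
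$f$ do not depend on $J$. Then
\begin{equation}\label{conc}
 \PP(|Z-\E Z|>\epsilon N)\le2e^{-\epsilon^2N/\kappa^2}.
\end{equation}

\section{The upper bound}

We follow the conditional mean of the final configuration during play and
bound the energy gained by each of its increments.

Fix $K$ and $\epsilon>0$. Divide the sites into consecutive blocks
$I_1,\dots,I_K$ of size $N/K+O(1)$. For a vector $q$ with
$0=q_0\le q_1\le\dots\le q_K\le q_{K+1}=1$, let
$\nu_q=K^{-1}\sum_{k=1}^K\delta_{q_k}$. Choose $\gamma\in\cU(\nu_q)$ and
then $L$ so that
\[
 \cP(\nu_q,\gamma)\le w+\epsilon,\qquad
 2\,\E(|B_1|+\|\gamma\|_\infty-L)_+\le\epsilon .
\]
For $0\le k\le j\le K$ and $|m|\le1$ put
\[
 \Phi^j_k=P^\gamma_{q_k,q_j}\phi,\qquad
 \Theta^j_k(m)=\min_{|x|\le kL}[\Phi^j_k(x)-mx].
\]
Thus $\Theta^j_0=F_\gamma(q_j)$. Since $\Phi^j_k$ is $1$-Lipschitz,
\begin{equation}\label{fenchel}
 \Theta^j_k(m)+mx\le\Phi^j_k(x)+2(|x|-kL)_+\qquad(x\in\mathbb R).
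\end{equation}

For a given $0\le k\le K$ write $\Delta=q_{k+1}-q_k$,
$G=\int_{q_k}^{q_{k+1}}\gamma\,du$ and
\[
 D_k=\frac{\sqrt\Delta}{K}
 +\frac12\int_{q_k}^{q_{k+1}}\Bigl(\frac kK-u\Bigr)\gamma(u)\,du .
\]
Let $\Xi=\eta\mathbb Z\cap[-1,1]$, where $1/\eta$ is an integer. Call a
pair $(m,y)$ \emph{allowed} if $m$ and $m+y$ lie in $\Xi^N$, $y$ vanishes
on the blocks before $I_k$, and
\[
 \bigl||m|^2/N-q_k\bigr|\le2\eta,\qquad
 \bigl||y|^2/N-\Delta\bigr|\le8\eta .
\]
For $i\in I_j$ define
\[
 f_i(y)=\begin{cases}
 \Theta^j_{k+1}(m_i+y)-\Theta^j_k(m_i)+(z_i+Gm_i)y,&j>k,\\
 Gm_iy,&j\le k,\end{cases}
\]
where $z_i$ is a fixed minimizer in the definition of $\Theta^j_k(m_i)$.

\begin{lemma}\label{up}
If $\eta$ is small enough, the following holds with high probability. For
every $k$, every $m$, and every $5\eta$-diffuse measure $\pi$ on
$\{y:(m,y)\text{ is allowed}\}$,
\[
 \int\Bigl[H(y)+\sum_if_i(y_i)\Bigr]d\pi\le N(D_k+3\epsilon).
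\]
For $k=0$ and $m=0$ the measure need not be diffuse.
\end{lemma}

\begin{proof}
The function $\gamma_k(u)=\gamma(q_k+u)$ is nondecreasing on $[0,\Delta)$.
Use it in \eqref{parisi} with $T=\Delta$, $\beta=1/\eta$, types $(j,m_i)$
and functions $f_i(y)+\beta\Delta y^2/2$. Completing the square and using
\eqref{dual}, we get
\begin{equation}\label{guerra}
 \frac1N\E\max_y\Bigl[H(y)+\sum_if_i(y_i)\Bigr]\le\frac1N\sum_iS_i
 -\frac12\int_0^\Delta u\gamma_k\,du+O\Bigl(\eta\log\frac1\eta\Bigr)+o(1).
\end{equation}
The maximum is over $y$ with $(m,y)$ allowed, and
\[
 S_i=\sup_Y\E\Bigl[f_i(Y)+YB_\Delta
 +\frac12\int_0^\Delta\gamma_kY(u)^2du\Bigr],
\]
where $m_i+Y\in\Xi$, and $Y=0$ if $j<k$. There are finitely many types, so
passing to subsequences shows that the $o(1)$ is uniform in $m$.

With $M=m_i+Y$ we have
\[
 \E\Bigl[Gm_iY+\frac12\int\gamma_kY(u)^2\Bigr]
 =\frac12\int\gamma_k\E M(u)^2-\frac G2m_i^2 .
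\]
Hence $S_i\le\frac G2(1-m_i^2)$ for $j<k$, and
$S_i\le\sqrt\Delta+\frac G2(1-m_i^2)$ for $j=k$. For $j>k$, apply
\eqref{fenchel} to $\Theta^j_{k+1}(M)$ at
$x=z_i+B_\Delta+\int\gamma_kM(u)\,du$. By the choice of $L$ and the
definition of $P^\gamma$,
\[
 \E\Bigl[\Theta^j_{k+1}(M)+M(z_i+B_\Delta)
 +\frac12\int\gamma_kM(u)^2\Bigr]\le\Phi^j_k(z_i)+\epsilon .
\]
So in this case $S_i\le\epsilon-\frac G2m_i^2$. Altogether the right side
of \eqref{guerra} is at most $D_k+2\epsilon$ for small $\eta$ and large
$N$.

Now use \eqref{conc} and a union bound over at most $(3/\eta)^N$ vectors
$m$. This succeeds when $\epsilon^2/(25\eta^2)>\log(3/\eta)$. For the
single vector $m=0$, use \eqref{conc} with $\kappa=4$.
\end{proof}

For each $q$ fix $\eta=\eta_q$ as in the lemma, and so small that
$(KL+\|\gamma\|_\infty+1)\eta\le\epsilon/10$. Cover the compact set of
vectors $q$ by finitely many of the open boxes
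$\|q'-q\|_\infty<\eta_q$. Fix a $J$ with $\|J\|\le3$ for which the
conclusion of the lemma holds at all their centres, and an optimal control
in \eqref{control}. For the rest of the section probabilities refer to the
play, and all estimates are uniform in such $J$.

We make the increments diffuse by pinning \cite{Mon1,RT}. Revealing $s_l$
in addition to a $\sigma$-field $\cG$ raises $\E|\E[s|\cG]|^2$ by at least
$\sum_i\E\Cov(s_i,s_l|\cG)^2$. As long as
$\E\|\Cov(s|\cG)\|_F^2>N^{3/2}$, some spin therefore raises it by more
than $\sqrt N$. This can happen at most $\sqrt N$ times. We obtain
increasing $\sigma$-fields $\cG_1,\dots,\cG_K$ with
\[
 \E\|\Cov(s|\cG_k)\|_F^2\le N^{3/2},
\]
where $\cG_k$ is generated by the blocks before $I_k$ and a list $Z_k$ of
at most $K\sqrt N$ other spins.

Put $m^0=0$, $m^k=\E[s|\cG_k]$, $m^{K+1}=s$ and $y^k=m^{k+1}-m^k$. Since
$H$ is quadratic,
\begin{equation}\label{orth}
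 \E H(s)=\sum_{k=0}^K\E H(y^k).
\end{equation}
For $k\ge1$ let $W_k=\E[y^k(y^k)^T|\cG_k]$. Then
$0\preceq W_k\preceq\Cov(s|\cG_k)$, so $\|W_k\|_F=o(N)$ in probability. It
follows that $x\cdot y^k=o(N)$ in probability for every $\cG_k$-measurable
$x$ with bounded entries. Taking $x=m^k$ shows that the numbers
$|m^k|^2/N$ are nondecreasing up to $o(1)$. With probability tending to
one they lie in one of our boxes.

Fix a box and its centre $q$. Round $m^k$ and $m^{k+1}$ to the nearest
points $\hat m$ and $\hat m+\hat y$ of $\Xi^N$. Let $\mathcal B$ be the
event that the numbers $|m^l|^2/N$ lie in this box, that
$|m^k\cdot y^k|\le\eta N$, and that
\[
 H(\hat y)+\sum_if_i(\hat y_i)>N(D_k+3\epsilon).
\]
On $\mathcal B$ the pair $(\hat m,\hat y)$ is allowed, so $\mathcal B$ is
empty for $k=0$. For $k\ge1$,
\[
 \bigl\|\E[\hat y\hat y^T|\cG_k,\mathcal B]\bigr\|_F
 \le\frac{\|W_k\|_F}{\PP(\mathcal B|\cG_k)}+4\eta N .
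\]
By Lemma~\ref{up} the left side exceeds $5\eta N$. Thus
$\PP(\mathcal B|\cG_k)\le\|W_k\|_F/(\eta N)$, and $\PP(\mathcal B)\to0$.

Undoing the rounding costs at most $\epsilon N$ for each $k$. The linear
terms of the $f_i$ then contribute $o(N)$, and the other terms telescope.
With probability tending to one, for the centre of a box that occurs,
\begin{equation}\label{path}
 \sum_{k=0}^KH(y^k)+\sum_{j=1}^K\sum_{i\in I_j}\Theta^j_j(m^j_i)
 \le N\Bigl(w+\frac{\sqrt{K+1}}K+(5K+6)\epsilon\Bigr).
\end{equation}

It remains to compare the second sum with the reward in \eqref{control}.
For $i\in I_j$ let $\bar a_i=\E[a_i|\cG_j]$ and
$\tilde a_i=\E[s_i|s_1,\dots,s_{i-1},Z_j]$. Then
\[
 \E\psi(a_i)\le\E\psi(\bar a_i),\qquad
 \psi(\bar a_i)\le\Theta^j_j(m^j_i)+KL\,|m^j_i-\bar a_i|,
\]
and $m^j_i-\bar a_i=\E[\tilde a_i-a_i|\cG_j]$. Pinsker's inequality and
the chain rule for mutual information give
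\[
 \frac12\sum_{i\in I_j}\E(\tilde a_i-a_i)^2
 \le\sum_{i\in I_j}\mathrm I(s_i;Z_j\mid s_1,\dots,s_{i-1})
 \le K\sqrt N\log2 .
\]
So \eqref{path} holds with $\psi(\bar a_i)$ in place of
$\Theta^j_j(m^j_i)$, up to $o(N)$ in probability. Its left side is $O(N)$,
and we may take expectations and use \eqref{orth}. Letting $\epsilon\to0$
and then $K\to\infty$ proves the upper bound in Theorem~\ref{main}.

\section{The lower bound}

We now turn a plan into a control. Let $\nu$ have atoms $q_1<\dots<q_K$,
and suppose that $w_\nu=\inf_{\gamma\in\cU(\nu)}\cP(\nu,\gamma)$ is finite.
Plans can be mixed by an $\cF_0$-measurable coin, so their pairs $(R,Q)$
form a convex set. Its closure in $\mathbb R\times L^1$ is compact, because
$Q$ is bounded and monotone. By \eqref{lagr} and the minimax theorem, some
$(\bar R,\bar Q)$ in this closure satisfies
\[
 \bar R+\frac12\int\gamma\,(\bar Q-u)\,du\ge w_\nu
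 \qquad\text{for all }\gamma\in\cU(\nu).
\]
Test this with $\gamma=0$ and with large multiples of $1_{[t,q_k)}$. For
every $\epsilon>0$ we obtain a plan with
\[
 R\ge w_\nu-\epsilon,\qquad
 \int_t^{q_k}(Q(u)-u)\,du\ge-\epsilon\quad(t\le q_k,\ 1\le k\le K).
\]
We take $1/\epsilon$ to be a large integer. Multiplying $(a,B)$ by an
independent sign, we may assume that $\E[a|\tau]=0$. Define $j$ by
$\tau=q_j$.

First we postpone the decision times. Put $A(u)=\E a(u)^2$ and
$C_k=\E[1-a^2;j\le k]$, so that $Q\le A+C_{k-1}$ on $[0,q_k)$. Let
$r_0=0$. For $1\le k\le K$ let $r_k$ maximize
$t\mapsto\int_0^t(A(u)+C_{k-1}-u)\,du$ on $[\max(q_k,r_{k-1}),1]$. Then
\begin{equation}\label{post}
 A(r_k)+C_{k-1}\le r_k,\qquad
 \int_t^{r_k}(A(u)+C_{k-1}-u)\,du\ge-\epsilon\quad(r_{k-1}\le t\le r_k).
\end{equation}
The first inequality is the condition on the right derivative, and is
automatic if $r_k=1$. The second follows from maximality, after splitting
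the integral at $q_k$ if $t<q_k$. Set $r_{K+1}=r_K$.

Let $U$ be an independent uniform variable on $[-1,1]$, and let
$\sigma=\sign(a-U)$. Put $M_0=0$ and
\[
 M_k=\E[\sigma\mid\cF_{r_k},\,U1_{j<k}],\qquad1\le k\le K+1 .
\]
By \emph{stage} $k$ we mean the time interval $[0,\Delta]$ with
$\Delta=r_{k+1}-r_k$, the filtration generated by $\cF_{r_k+u}$ and
$U1_{j\le k}$, and its Brownian motion $B'_u=B_{r_k+u}-B_{r_k}$. The
numbers $e_k=\E[(M_{k+1}-M_k)B'_\Delta]$ satisfy
\[
 \sum_{k=0}^Ke_k=\E[\sigma B_{r_K}]=\E[aB_\tau].
\]

Next we make everything finite. Let $\cH_0$ be generated by $j$, and let
$\cH_{k+1}$ be generated by $\cH_k$ and the rounding of $M_{k+1}$ to
$\epsilon\mathbb Z$. Each atom of $\cH_k$ splits into at most $3/\epsilon$
atoms of $\cH_{k+1}$. The martingale $\hat M_k=\E[\sigma|\cH_k]$ runs from
$0$ to $\sigma$, and $|\hat M_k-M_k|\le\epsilon$. In stage $k$, the
conditional mean of $M_{k+1}-M_k$ at time $u$ has second moment
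$A(r_k+u)+C_k-\E M_k^2$. Moreover $\E M_k^2\le r_k$ by \eqref{post}. Hence
$Y=\hat M_{k+1}-\hat M_k$ satisfies
\begin{equation}\label{stage}
 \E[Y|\cH_k]=0,\qquad \E[YB'_\Delta]\ge e_k-2\epsilon,\qquad
 \int_t^\Delta(\E Y(u)^2-u)\,du\ge-9\epsilon
\end{equation}
for all $0\le t\le\Delta$.

Give each atom of $\cH_{K+1}$ an integer count within $O(1)$ of $N$ times
its probability, with total $N$. Counts of coarser atoms are obtained by
addition. A \emph{$k$-labelling} assigns atoms of $\cH_k$ to the sites
with these counts. The sites whose labels lie in $\{j=k\}$ form block $k$.
A refinement to a $(k+1)$-labelling determines a vector $y\in[-2,2]^N$ of
values of $Y$. Below, $C$ denotes absolute constants.

\begin{lemma}\label{low}
With high probability, every $k$-labelling has a probability measure $\pi$
on its refinements such that the marginal on block $k$ is uniform, the law
of $y$ is $\epsilon^2$-diffuse, and
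\[
 \int H(y)\,d\pi\ge N\bigl(e_k-C\sqrt\epsilon\log(1/\epsilon)\bigr).
\]
\end{lemma}

\begin{proof}
\emph{One good refinement.} Fix the labelling and its refinement on block
$k$. The resulting labels serve as types $d$. They are events at time $0$
of stage $k$. Let $\cA_d$ be the set of values of $Y$ on $d$, let $p$ be
the joint law of the type and $Y$, and put $\rho=\E Y^2$ and
$\beta=\epsilon^{-1/2}$.

We may take $T\ge\Delta$ in \eqref{parisi}. Inserting $Y$ in \eqref{dual}
bounds the expression in braces from below by
\[
 \langle f,p\rangle+\E[YB'_\Delta]
 +\frac12\int_0^T\gamma\,(\E Y(u)^2-u)\,du
 -\frac{\beta T\rho}2+\frac{\beta T^2}4 .
\]
Since $\gamma$ is nondecreasing and at most $\beta$, the integral over
$[0,\Delta]$ is at least $-9\beta\epsilon$ by \eqref{stage}. On
$[\Delta,T]$ we have $\E Y(u)^2=\rho$, so the integral there is at least
$-\beta(T-\rho)^2/2$. Therefore
\begin{equation}\label{legendre}
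 \Lambda(f)-\langle f,p\rangle\ge e_k-C\sqrt\epsilon-\beta\rho^2/4
 \qquad\text{for all }f .
\end{equation}

The function $\Lambda$ is convex. In the cascade form \cite[(1.7)]{Ch2},
each functional in the infimum is $\beta^{-1}$ times an expected
log-partition function, so its Hessian in $f$ is bounded uniformly in $T$
and $\gamma$. Thus $\Lambda$ is also semiconcave, and hence
differentiable, as in \cite[Proposition 2.3]{Ch2}. For $\delta>0$ let $f$
minimize $\Lambda(f)-\langle f,p\rangle+\delta\sqrt{1+|f|^2}$, and put
$p'=\nabla\Lambda(f)$. Then $|p'-p|\le\delta$ and
$\langle f,p'-p\rangle\le0$, so at this $f$ the bound \eqref{legendre}
also holds with $p'$ on its left side.

By differentiability, Gaussian concentration and Chernoff's bound, the
empirical law of $(d(i),y_i)$ under the Gibbs measure in \eqref{parisi}
tends to $p'$ in probability. There are at most $(3/\epsilon)^N$
configurations. So with high probability one of them has empirical law
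$p'+o(1)$ and
\[
 H(y)/N\ge e_k-C\sqrt\epsilon-\beta^{-1}\log(3/\epsilon)-O(\delta)-o(1).
\]
Changing $O(\delta N)$ coordinates gives the prescribed counts at a cost
$O(\sqrt\delta N)$. Letting $\delta\to0$, we conclude that the expected
maximum of $H$ over the refinements is at least
$N(e_k-C\sqrt\epsilon\log(1/\epsilon))$.

\emph{A diffuse measure.} Let $\mu_J$ choose the refinement uniformly on
block $k$, and then on the other sites with weights proportional to
$e^{H(y)/\epsilon}$. Put $t=1-\epsilon$ and
$J'=tJ+\sqrt{1-t^2}\,\tilde J$, with an independent copy $\tilde J$ of
$J$. Let $\bar\mu_J=\E[\mu_{J'}|J]$. Since $\E[J|J']=tJ'$,
\[
 \E\int H\,d\bar\mu_J=t\,\E\int H\,d\mu_J
 \ge N\bigl(e_k-C\sqrt\epsilon\log(1/\epsilon)\bigr).
\]

We show that $\bar\mu_J$ is diffuse by the spectral approach to disorder
chaos \cite{Cha}. For $W(J)=N^{-1}\int yy^Td\mu_J$, the Hermite expansion
in the entries of $\xi$ reads
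\begin{equation}\label{herm}
 \E\bigl\|\E[W(J')|J]\bigr\|_F^2
 =\sum_{n\ge0}t^{2n}\frac{\|\E\nabla^nW\|^2}{n!},\qquad
 \sum_{n\ge0}\frac{\|\E\nabla^nW\|^2}{n!}\le16 .
\end{equation}
We have $\nabla H(y)=yy^T/\sqrt{2N}$. Thus $\nabla^nW$ is a linear
combination, with coefficients independent of $N$, of averages of tensors
\[
 \frac{y^0(y^0)^T}N\otimes\frac{y^1(y^1)^T}{\sqrt N}\otimes\dots\otimes
 \frac{y^n(y^n)^T}{\sqrt N}.
\]
Here the $y^l$ are Gibbs replicas, possibly repeated, which agree on block
$k$. The squared norm of the expectation of such a tensor is
$N^n\E\prod_{l=0}^n(y^l\cdot\tilde y^l/N)^2$. The tilde denotes an
independent copy of the whole system, including its disorder.

The law of $J$ is invariant under permutations of the sites. So $y^l$ and
$\tilde y^l$ come from two independent uniform refinements. Their sums
over each label class are $O(1)$, because $\E[Y|\cH_k]=0$. Azuma's
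inequality for random permutations gives
$\E(y^l\cdot\tilde y^l/N)^{2n+2}=O(N^{-n-1})$. By H\"older's inequality
every fixed term of \eqref{herm} is $O(1/N)$. As $t<1$, the first sum
tends to zero.

\emph{All labellings.} Fix $0<\kappa\le\epsilon^2$. Let $Z$ be the maximum
of $\int H\,d\pi$ over the $\kappa$-diffuse measures on refinements with
uniform marginal on block $k$. This family does not depend on $J$, and it
contains $\bar\mu_J$ with high probability. Hence
$\E Z\ge\E\int H\,d\bar\mu_J-o(N)$. The number of labellings is
exponential in $N$, with a rate independent of $\kappa$, and $\E Z$ is the
same for all of them. For small $\kappa$, \eqref{conc} and a union bound
finish the proof.
\end{proof}

The controller starts from the $0$-labelling in which the blocks are
consecutive, and refines it using Lemma~\ref{low}. On reaching block $k$
it holds a $k$-labelling, with a vector $m^k$ of values of $\hat M_k$. It
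plays $a_i=m^k_i$ throughout the block. This is permitted, since
$\hat M_k=\E[a|\cH_k]$ on $\{j=k\}$.

The spins of the block are then independent. In its own records the
controller flips uniformly chosen surplus spins in each label class, to
reach the prescribed counts. This takes $O(\sqrt N)$ flips on average and
gives a uniform refinement on the block. It draws the rest of the
refinement from the conditional law of $\pi$.

Given the past, $y^k=m^{k+1}-m^k$ therefore has law $\pi$. Its conditional
mean has norm at most $\epsilon\sqrt N$ by diffuseness, so
$|\E[Jm^k\cdot y^k\mid J]|\le3\epsilon N$. Moreover
\[
 H(m^{K+1})=\sum_{k=0}^K\bigl[H(y^k)+Jm^k\cdot y^k\bigr],\qquad
 \E\bigl[|s-m^{K+1}|^2\bigm|J\bigr]=o(N).
\]
By Jensen's inequality, $\sum_i\psi(a_i)\ge N\E\psi(a)-O(1)$. Thus
$V_0/N\ge R-CK\sqrt\epsilon\log(1/\epsilon)$ with high probability.
Letting $\epsilon\to0$ and taking the supremum over $\nu$ completes the
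proof of Theorem~\ref{main}.\qed

\section{Weak control}

We measure the strength of a rule by $\omega=\E|\phi'(B_1)|$. It equals
$\theta$ in game (A) and $\PP(|B_1|>g)$ in games (B) and (C). Let $\cD$ be
the set of measurable $\gamma$ on $(0,1]$ with
$0\le\gamma(u)\le b/\sqrt u$, identified when they agree almost
everywhere.

\begin{theorem}\label{weak}
There are absolute constants $b,\omega_0>0$ such that, for every convex
rule with $\omega\le\omega_0$, exactly one $\gamma\in\cD$ satisfies
\begin{equation}\label{fix}
 F_\gamma(r)=\phi(0)+\frac12\int_0^r\gamma(u)\,du\qquad(0\le r\le1),
\end{equation}
and for this $\gamma$ we have $w=\int_0^1F_\gamma(r)\,dr$.

In games (B) and (C) with $\omega\le\omega_0$, for every $\delta>0$ the
maximizer has a randomized strategy which, with high probability over $J$,
secures the expected outcome $N(w-\delta)$ against any opponent. It uses
$O(N^2)$ arithmetic operations and $O(N)$ evaluations of fixed Lipschitz
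functions.
\end{theorem}

As a check, take $\phi(x)=\beta^{-1}\log2\cosh\beta x$, for which $V_0$ is
the ordinary free energy. Then $\gamma=\beta$ solves \eqref{fix}, and we
recover the high temperature value $\beta^{-1}\log2+\beta/4$.

Call a plan \emph{balanced} if its filtration is generated by $\tau$ and
$B$, and $Q(u)=u$ for all $u$. Let $w_*$ be the supremum of the payoffs of
balanced plans.

\begin{lemma}\label{pde}
Let $b$ and $\omega$ be sufficiently small, and put
$\varepsilon=C\omega^{1/8}$. For $\gamma,\tilde\gamma\in\cD$:
\begin{itemize}
\item[(i)] $0\le F_\gamma(t)-F_\gamma(s)\le\varepsilon(\sqrt t-\sqrt s)$
for $0\le s\le t\le1$;
\item[(ii)] $\|F_\gamma-F_{\tilde\gamma}\|_\infty
\le\varepsilon\|\Gamma-\tilde\Gamma\|_\infty$;
\item[(iii)] $\min(F_\gamma-\Gamma)\le w_*-\int_0^1\Gamma\,du
\le\max(F_\gamma-\Gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
The conclusions are stable under $L^1$ approximation of $\gamma$. They are
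also stable under Gaussian smoothing of $\phi$, which changes $\phi$ and
$\psi$ by a uniformly small amount. So we assume that $\phi$ and $\gamma$
are smooth.

Fix $r$ and let $\Phi(u,\cdot)=P^\gamma_{u,r}\phi$, $v=\Phi_x$ and
$\chi=\Phi_{xx}$. Then $|v|\le1$ and $\chi\ge0$. With
$\mathcal L=\partial_u+\frac12\partial_x^2+\gamma v\partial_x$,
\begin{equation}\label{lin}
 \mathcal Lv=0,\qquad\mathcal L\chi=-\gamma\chi^2,\qquad
 \mathcal L\chi_x=-3\gamma\chi\chi_x .
\end{equation}
Let $dX=\gamma v(u,X)\,du+dB$ and $X_0=0$. The supremum \eqref{dual} for
$F_\gamma(r)$ is attained at $a^r=\phi'(X_r)$, and $a^r(u)=v(u,X_u)$. Since
$v(0,0)=0$,
\[
 A_r(u):=\E a^r(u)^2=\int_0^uk_r,\qquad k_r(u)=\E\chi(u,X_u)^2 .
\]
We claim that
\begin{equation}\label{kernel}
\begin{gathered}
 A_r(r)\le C\sqrt\omega,\qquad\chi(0,0)\le C\omega^{1/4}r^{-1/2},\\
 |k_r(u)-k_r(0)|\le\frac{C\omega^{1/8}}r
 \Bigl(\frac ur\Bigr)^{1/4}\Bigl(1-\frac ur\Bigr)^{-1/2}.
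\end{gathered}
\end{equation}
Brownian scaling replaces $\phi(x)$ by $\phi(\sqrt rx)/\sqrt r$ and
$\gamma(u)$ by $\sqrt r\gamma(ru)$. This preserves $\cD$ and does not
increase $\omega$, so it suffices to treat $r=1$.

Duhamel's formula for $v$, differentiated once, gives in the supremum norm
\[
 \|\chi(u)\|\le(1-u)^{-1/2}
 +\int_u^1\gamma(s)(s-u)^{-1/2}\|\chi(s)\|\,ds .
\]
For small $b$ it follows that $\|\chi(u)\|\le2(1-u)^{-1/2}$ on $[1/2,1)$.
Starting instead at time $3/4$ and differentiating twice, we get
\[
 \|\chi_x(u)\|\le4(3/4-u)^{-1/2}+\int_u^{3/4}\gamma(s)(s-u)^{-1/2}
 \bigl(\|\chi(s)\|^2+\|\chi_x(s)\|\bigr)ds,
\]
whence $\|\chi_x(1/2)\|\le C$. Since $\int\gamma\le2b$, the maximum
principle applied to \eqref{lin} gives $\|\chi\|+\|\chi_x\|\le C$ on
$[0,1/2]$.

The total drift of $X$ is at most $1$. So $A_1(1)$, and also $|v(0,x)|$
for $|x|\le1$, are at most $\E\phi'(|B_1|+2)$. By a Gaussian shift and the
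Cauchy--Schwarz inequality, this is at most $C\sqrt\omega$. Taylor's
formula for $v(0,\cdot)$ at $x=\omega^{1/4}$ now gives
$\chi(0,0)\le C\omega^{1/4}$. The process $\chi(u,X_u)$ is a
supermartingale, so
\[
 k_1(u)\le\|\chi(u)\|\,\chi(0,0)\le C\omega^{1/4}(1-u)^{-1/2}.
\]
On $[0,1/2]$ we also have $|k_1(u)-k_1(0)|\le C\sqrt u$, because
$k_1'=\E[\chi_x^2-2\gamma\chi^3]$. The geometric mean of these two bounds
on $[0,1/2]$, and the first one on $[1/2,1)$, prove \eqref{kernel}.

For (i), note that $\partial_r\Phi$ is annihilated by $\mathcal L$ and has
terminal value $\frac12(\phi''+\gamma(r)\phi'^2)$. Therefore
\[
 0\le2F_\gamma'(r)=\E\phi''(X_r)+\gamma(r)A_r(r)
 \le\chi(0,0)+\gamma(r)A_r(r).
\]

For (ii), insert $a^r$ in \eqref{dual} for $\tilde\gamma$ and integrate by
parts:
\[
 F_\gamma(r)-F_{\tilde\gamma}(r)\le\int_0^rA_r\,d(\Gamma-\tilde\Gamma)
 \le2A_r(r)\|\Gamma-\tilde\Gamma\|_\infty .
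\]

For (iii), conditioning on $\tau$ as in \eqref{lagr} shows that every
balanced plan has
\[
 R\le\E(F_\gamma-\Gamma)(\tau)+\int_0^1\Gamma\,du,
\]
with equality if $a=a^\tau$. It is therefore enough to find a law of $\tau$
for which $(\tau,a^\tau)$ is balanced. Suppose that a bounded $n\ge0$
solves
\begin{equation}\label{volt}
 (1-A_u(u))\,n(u)+\int_u^1k_r(u)\,n(r)\,dr=1 .
\end{equation}
Integration over $[0,t]$ gives $\int_0^tn+\int_t^1A_r(t)n(r)\,dr=t$. At
$t=1$ this says that $n$ is a probability density. For general $t$ it says
that $Q(t)=t$ when $\tau$ has this density.

We solve \eqref{volt} in the form $n=\rho z$, where
$z(u)=\exp(-\int_u^1k_r(0)\rho(r)\,dr)$. Then
$\int_u^1k_r(0)n(r)\,dr=1-z(u)$, and \eqref{volt} becomes
\[
 \rho(u)=\frac1{1-A_u(u)}\Bigl[1-\int_u^1\bigl(k_r(u)-k_r(0)\bigr)\rho(r)
 \exp\Bigl(\int_u^rk_s(0)\rho(s)\,ds\Bigr)dr\Bigr].
\]
For $1/2\le\rho\le2$ the exponential is at most $(r/u)^{2\varepsilon}$,
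since $k_s(0)\le\varepsilon/s$. The integral
\[
 \int_0^1x^{-3/4-2\varepsilon}(1-x)^{-1/2}\bigl(1+\log(1/x)\bigr)\,dx
\]
is bounded for $\varepsilon\le1/16$. By \eqref{kernel}, the right side of
the equation for $\rho$ is thus $1+O(\varepsilon)$, and it is
$O(\varepsilon)$-Lipschitz in $\rho$ in the supremum norm. Its fixed point
gives $0<n\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
Subtracting a constant, assume that $\phi(0)=0$. Choose $\omega_0$ so that
$2\varepsilon\le b$. The functions $\Gamma$ with $\gamma\in\cD$ form a
complete space in the supremum norm. By (i) and (ii),
$\Gamma\mapsto F_\gamma$ is a contraction of this space. So \eqref{fix}
has a unique solution, and for it $w_*=\int_0^1F_\gamma$ by (iii).

To see that $w\ge w_*$, take a balanced plan. Round $\tau$ down to a
multiple $\tau'$ of $h$ and replace $a$ by $a(\tau')$. The new plan has
$Q(u)\ge u$ and payoff at least $R-\sqrt h$. By \eqref{lagr},
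$w\ge R-\sqrt h$.

For the converse, fix a finitely supported $\nu$. Its atoms cut $[0,1]$
into intervals. Consider the map which sends $\Gamma$ to the greatest
convex minorant of $F_\gamma$, taken separately on each interval. By (i),
a chord of $F_\gamma$ over an interval containing $u$ has slope between
$0$ and $\varepsilon/\sqrt u$. So this map also preserves our space, and
by (ii) it is a contraction.

At its fixed point $\Gamma\le F_\gamma$, with equality at the atoms of
$\nu$. The corresponding $\gamma$ is nondecreasing on each interval, so it
is an $L^1$ limit of members of $\cU(\nu)$. By (iii),
\[
 \inf_{\cU(\nu)}\cP(\nu,\cdot)\le\cP(\nu,\gamma)
 =\int_0^1\Gamma\,du\le w_* .
\]
Hence $w=w_*$.

It remains to implement a balanced plan efficiently. We adapt the
incremental message passing algorithm of \cite{Mon2,AMS}. Let $h=2^{-l}$,
$n=1/h$, $j=\lceil\tau/h\rceil$ and $Z_k=(B_{kh}-B_{(k-1)h})/\sqrt h$. As
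before, let $\sigma=\sign(a-U)$. Choose bounded functions
\[
 \tilde a(j,Z_1,\dots,Z_j)\in[-\theta,\theta],\qquad
 \tilde\sigma(j,U,Z_1,\dots,Z_n),
\]
Lipschitz for each $j$, which tend to $a$ and $\sigma$ in $L^2$ as
$h\to0$. Let $Y_0$ be the initial value and $Y_1,\dots,Y_n$ the increments
of the martingale $\E[\tilde\sigma\mid\cF_{kh},U1_{j\le k}]$. Each $Y_k$
is a Lipschitz function of $j$, $Z_1,\dots,Z_k$ and $U1_{j\le k}$. After a
small perturbation of $\tilde\sigma$, all the numbers
$\alpha_k=(\E Y_k^2)^{1/2}$ are positive. The corresponding martingale of
$\sigma$ has second moment $Q(kh)=kh$, so
\begin{equation}\label{alpha}
 \alpha_0^2+\sum_{k\ge1}(\alpha_k-\sqrt h)^2
 \le\E(\tilde\sigma-\sigma)^2 .
\end{equation}

Assign the values of $j$ to consecutive blocks of sites in the right
proportions, and give each site its own $U_i$. Iterate
\[
 z^{k+1}=\alpha_k^{-1}
 \bigl(Jy^k-\alpha_{k-1}^{-1}\E[Y_kZ_k]\,y^{k-1}\bigr),\qquad0\le k\le n,
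\]
where $y^k_i$ is $Y_k$ evaluated at $(j_i,U_i,z^1_i,\dots,z^k_i)$ and the
last term is absent for $k=0$. This is approximate message passing with
Lipschitz functions. The other Onsager coefficients vanish, because
$\E[Y_kZ_l]=0$ for $l<k$. State evolution \cite{JM,AMS} says that the
empirical law of $(j_i,U_i,z^1_i,\dots,z_i^{n+1})$ converges, with second
moments, to that of $(j,U)$ and an independent centred Gaussian vector.
Its covariances are $\E[Y_kY_l]/(\alpha_k\alpha_l)=\delta_{kl}$.

For $m=\sum_ky^k$, substituting for $Jy^k$ from the iteration gives
\[
 H(m)/N\to\sum_{k=1}^n\alpha_{k-1}\E[\tilde\sigma Z_k].
\]
By \eqref{alpha} and Bessel's inequality, this tends to
$\E[\sigma B_1]=\E[aB_\tau]$ as $h\to0$.

The vector $z^k$ uses $U_i$ only from blocks before the $k$th. So in block
$k$ we may play $a_i=\tilde a(k,z^1_i,\dots,z^k_i)$ and
$s_i=\sign(a_i-U_i)$. As $N\to\infty$ and then $h\to0$, we have
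$|s-m|^2/N\to0$ and $N^{-1}\sum_i\psi(a_i)\to\E\psi(a)$ in probability.
The control therefore attains $R$ up to any prescribed error.

In game (B) the maximizer ignores $h_i$ and plays this $s_i$, losing at
most $g|a_i|$ in conditional mean. In game (C) it plays $\sign a_i$ with
probability $|a_i|$ and copies $h_i$ otherwise, gaining $g(1-|a_i|)$ in
conditional mean. It then draws $U_i$ from its conditional law given
$s_i$.
\end{proof}

\section{Random-turn games}

The rule $\phi(x)=\theta|x|$ is invariant under Brownian scaling, and this
reduces \eqref{fix} to an equation for one number. For $0<\theta<1$ let
$c(\theta)$ be the solution of
\begin{equation}\label{c}
 c=\sup_{|a|\le\theta}\E\Bigl[aB_1
 +\frac c2\int_0^1\frac{a(u)^2}{\sqrt u}\,du\Bigr].
\end{equation}
It exists and is unique, because the right side is nonnegative and
$\theta^2$-Lipschitz in $c\ge0$.

\begin{theorem}\label{turn}
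In game (A) with $0<\theta\le\omega_0$, the solution of \eqref{fix} is
$\gamma(u)=c(\theta)/\sqrt u$, and
\[
 w=\tfrac23\,c(\theta).
\]
For all sufficiently small $\theta$, restricting the infimum in
Theorem~\ref{main} to nondecreasing $\gamma$ gives a number strictly
larger than $w$. For all $\theta<1$ sufficiently close to $1$, we have
$w<\frac23c(\theta)$.
\end{theorem}

\begin{proof}
If $\gamma=c/\sqrt u$, then $\Gamma(r)=c\sqrt r$ and
$F_\gamma(r)=\sqrt r\,F_\gamma(1)$. The contraction
$\Gamma\mapsto F_\gamma$ therefore preserves the closed set
$\{c\sqrt r:0\le c\le b\}$, which must contain its fixed point. By
\eqref{dual} the constant solves \eqref{c}, and $w=\int_0^1c\sqrt r\,dr$.

Equation \eqref{c} gives
$\theta\sqrt{2/\pi}\le c\le\theta\sqrt{2/\pi}+\theta^2c$. Hence
$w/\theta\to\frac23\sqrt{2/\pi}=0.531\ldots$ as $\theta\to0$. On the other
hand, for $\nu=\delta_{1/2}$ and every nondecreasing $\gamma\ge0$,
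\[
 \cP(\nu,\gamma)\ge\theta\,\E|B_{1/2}|
 +\frac12\int_0^1(1_{u\ge1/2}-u)\gamma(u)\,du
 \ge\frac\theta{\sqrt\pi},
\]
and $1/\sqrt\pi=0.564\ldots$.

For the last claim let $S$ be the exit time of $B$ from $(-1,1)$. We have
$\E S=1$ and $\PP(S>t)\le\frac4\pi e^{-\pi^2t/8}$, so that
$\E S^{3/2}<1.24$. Rescale \eqref{c} to the time interval $[0,L]$ and
insert $a=\theta B_{S\wedge L}$. This gives
\[
 \frac c2\int_0^L\frac{1-\theta^2\,\E[S\wedge u]}{\sqrt u}\,du
 \ge\theta\,\E[S\wedge L].
\]
Let $\theta\to1$ and then $L\to\infty$. Since
$1-\E[S\wedge u]=\E(S-u)_+$, we obtain
\[
 \liminf_{\theta\to1}\tfrac23\,c(\theta)\ge1/\E S^{3/2}>0.8 .
\]
But $\gamma=0$ in Theorem~\ref{main} shows that $w\le\sqrt{2/\pi}<0.8$.
\end{proof}

\section{Discussion}

For convex rules, Theorem~\ref{main} gives matching upper and lower bounds
at every bias and every field strength, so the leading order of the
outcome is settled. The random-turn game shows that the usual Parisi
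scheme is too narrow for this purpose. At small bias its order parameter
is strictly decreasing, and the monotone version of the formula is wrong
already to first order in $\theta$.

Several questions remain. We have not located the bias at which the
solution $\frac23c(\theta)$ ceases to hold, and we have given no efficient
strategy against an arbitrary opponent in game (A). If the minimizer in
game (B) must choose $h_i=\pm1$, the rule becomes $\bigl||x|-g\bigr|$,
which is not convex. For this game, as for the two-move game of \cite{Va},
the representation \eqref{control} is not available and our proof does not
apply.

\end{document}
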